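\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Propensity score matching for a marginal hazard ratio,\\ from no confounding to weak overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard theory of propensity score matching excludes scores that approach zero or one, and it also excludes scores that are nearly constant. We show that a single Wald interval for the marginal hazard ratio is valid in both situations and in all those between them. We match with replacement on the logit of a correctly specified, fitted logistic score. The covariates have a density comparable to a log-concave one. The outcomes are conditionally nondegenerate, and their regressions on each linear index have bounded variation and flatten in the tails. If the number of matches $M$ grows slowly, coverage converges to the nominal level uniformly over any compact set of logistic coefficients. No trimming or bias correction is used, and the inverse scores may have infinite mean. No fixed $M$ has this property. We also find the convergence rate under polynomially weak overlap, and show that under vanishing confounding the fixed-$M$ estimator has a mixed normal limit that need not be normal.
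\end{abstract}

\section{Introduction}

The marginal hazard ratio compares survival when a whole population is treated with survival when none of it is. Wang et al.\ (2019) studied its estimation by propensity score matching (PSM) with replacement, building on Abadie and Imbens (2006, 2016). One of their main arguments for matching is that it tolerates extreme scores better than inverse probability weighting (IPW), so that trimming can usually be avoided. They support this argument with simulations at four levels of overlap, ranging from a constant score to strong confounding.

Their theorems cover none of these four designs. In three of them the score is not bounded away from one, and in the most confounded design the inverse probability of being a control has infinite mean. In the fourth all slopes are zero, whereas the theory requires a continuous covariate with a nonzero coefficient. Both restrictions are inherited from Abadie and Imbens (2016). That framework, which follows Andreou and Werker (2012) in working with a discretized coefficient estimate, has since been extended to a diverging number of matches (He and Han, 2023), augmented scores (Ulloa-P\'erez et al., 2024) and complex surveys (Zeng et al., 2026). Lin et al.\ (2023) and Chen and Han (2024) give limit theorems for matching on covariates. The treatment effect estimators in these papers are root-$n$ normal.

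Root-$n$ normality can fail at either end of the range. Under weak overlap the root-$n$ rate may be unattainable (Khan and Tamer, 2010), and IPW means can have stable limits (Ma and Wang, 2020; Heiler and Kazak, 2021). The remedies developed for weighting use subsampling, trimming with bias correction, or clipping together with an outcome regression (Ma and Wang, 2020; Hill and Chaudhuri, 2024; Dorn, 2025). Rothe (2017) warned that limited overlap concentrates weight on a few subjects, and Armstrong and Koles\'ar (2021) showed that this can persist in large samples for matching with a fixed number of matches. Under weak confounding the difficulty is different. Matching depends on the fitted slope only through its direction, and that direction stays random when the true slope is of order $n^{-1/2}$. Nearly randomized data are also at the center of the criticism of PSM by King and Nielsen (2019).

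In this article we give one inference procedure for the whole range. We assume a correct logistic model, continuous covariates whose density is comparable to a log-concave one, and regularity conditions on the outcomes, and we match on the logit scale. Our main result is that the studentized PSM estimator is asymptotically standard normal, uniformly over any compact set of logistic coefficients, when the number of matches $M$ grows slowly. The estimand remains the hazard ratio in the full population, and the analyst need not know the rate of convergence. To our knowledge, no earlier result gives valid Wald inference for nearest neighbor PSM when the inverse scores have infinite mean, or when a fitted score is used and the true score is constant.

Three further results describe the two ends of the range. With any fixed $M$, weak overlap can bring the coverage arbitrarily close to zero. When the score has tail index $\gamma\in(1,2)$, the error is of exact order $n^{1/\gamma-1}M^{1/2-1/\gamma}$, which is smaller than the order $n^{1/\gamma-1}$ known for untrimmed IPW means. When confounding vanishes, the limit is a scale mixture of normal laws, and the standard error estimates the random scale.

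The proofs have two main ingredients. The first is that matching on a line cannot put much weight on one subject without also putting weight on its neighbors. The second is an exact change of variables that carries limit theorems from a fixed matching direction to the fitted one, at a cost that stays bounded as the slope shrinks to zero. It adapts the Kac--Rice formula for the density of an estimator (Skovgaard, 1990; Aza\"is and Wschebor, 2009) and the Fourier method for conditional limit theorems (Holst, 1981).

Section 2 states the model and assumptions. Section 3 defines the estimator and its standard error. Section 4 contains the results, and Section 5 discusses their limitations. All proofs are in the Appendix.

\section{Notation, Model, and Assumptions}

\subsection{Potential outcomes and the causal PH model}

For $\omega=0,1$, let $T^{(\omega)}$ and $C^{(\omega)}$ be the potential event and censoring times. Write $N^{(\omega)}(t)=I(T^{(\omega)}\le t\wedge C^{(\omega)})$ and $Y^{(\omega)}(t)=I(T^{(\omega)}\wedge C^{(\omega)}\ge t)$. Follow-up ends at a fixed time $\tau$. We use the causal proportional hazards (PH) model.

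\begin{assumption}[Survival model]\label{a1}
On $[0,\tau]$, $T^{(\omega)}$ has hazard $\lambda_0(t)\exp(\beta_0\omega)$, and $\Lambda_0(t)=\int_0^t\lambda_0(s)\de s$ satisfies $0<\Lambda_0(\tau)<\infty$. The times $T^{(\omega)}$ and $C^{(\omega)}$ are independent, and $P(C^{(\omega)}\ge t)$ is continuous and positive on $[0,\tau]$.
\end{assumption}

Put $y_\omega(t)=EY^{(\omega)}(t)$, $n_\omega(t)=EN^{(\omega)}(t)$ and $Q=e^{\beta_0}y_1/(y_0+e^{\beta_0}y_1)$. Define
\[
A=\int_0^\tau Q(1-Q)\,\de(n_0+n_1),\qquad
H(\omega)=\int_0^\tau(\omega-Q)\{\de N^{(\omega)}-Y^{(\omega)}e^{\beta_0\omega}\de\Lambda_0\}.
\]
Then $A>0$, and $H(\omega)$ is bounded with mean zero.

\subsection{Observed data and assumptions}

We observe $n$ independent and identically distributed subjects. Subject $i$ has covariates $X_i\in\R^d$, treatment $W_i$, and processes $N_i=N_i^{(W_i)}$ and $Y_i=Y_i^{(W_i)}$. Write $H_i=H_i(W_i)$ and $\wt X_i=(1,X_i^\T)^\T$. The joint law of the covariates and the potential times is fixed throughout. The assignment mechanism is allowed to vary.

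\begin{assumption}[Treatment assignment]\label{a2}
Given $X$ and all potential event and censoring times, $W=1$ with probability $e_\theta(X)=\{1+\exp(-a-b^\T X)\}^{-1}$. The coefficient $\theta=(a,b)$ lies in a compact set $\Theta\subset\R^{d+1}$.
\end{assumption}

\begin{assumption}[Covariates]\label{a3}
$X$ has a Lebesgue density $f$ with $C^{-1}f_0\le f\le Cf_0$, for some log-concave density $f_0$ and some constant $C$.
\end{assumption}

Assumption \ref{a3} covers normal covariates, independent exponential or Laplace covariates, and any density that is supported on a convex body and bounded above and below there. Write $P_\theta$ for the law of the data, $p_\theta(1\mid X)=e_\theta(X)$ and $p_\theta(0\mid X)=1-e_\theta(X)$. These probabilities need not be bounded away from zero, and $b=0$ is allowed.

Fix $\nu>0$. Call a function $g$ on $\R$ \emph{regular}, with constant $C$, if $|g|\le C$, its total variation is at most $C$, and its variation on each interval $[s,s+1]$ is at most $C(1+|s|)^{-\nu}$.

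\begin{assumption}[Outcomes]\label{a4}
(i) The functions $s\mapsto E\{N^{(\omega)}(t)\mid u^\T X=s\}$ and $s\mapsto E\{Y^{(\omega)}(t)\mid u^\T X=s\}$ have regular versions, with one constant for all $\omega$, all $t\le\tau$ and all unit vectors $u$. (ii) For some $\sigma_0>0$, $\var\{H(\omega)\mid X\}\ge\sigma_0^2$ almost surely for $\omega=0,1$.
\end{assumption}

For bounded covariates, part (i) asks only for uniformly bounded variation, and $\nu$ is arbitrary. For unbounded covariates it also asks the regressions to flatten at some polynomial rate. By comparison, the customary assumption that a regression is Lipschitz in the propensity score forces it to flatten exponentially fast on the logit scale. Unlike that assumption, part (i) concerns every direction $u$, because every direction can be fitted when $b=0$.

\begin{example}\label{ex}
Let $|\psi|\le1/2$ and $E\psi(X)=0$. Given $X$, let $U$ have density $1+\psi(X)(2x-1)$ at $x\in(0,1)$. Put $T^{(\omega)}=-e^{-\beta_0\omega}\log U$ and $C^{(\omega)}=\tau$. Assumption \ref{a1} holds because $U$ is marginally uniform. Assumption \ref{a4}(ii) holds because its conditional density is at least $1/2$. Assumption \ref{a4}(i) reduces to regularity of $E\{\psi(X)\mid u^\T X=s\}$.

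If $X$ is standard normal and $\psi(x)=\tanh(x_1)/2$, this function is monotone with derivative at most $C/(1+|s|)$ in absolute value, so we may take $\nu=1$. If $X$ has independent standard Laplace coordinates and $\psi$ is Lipschitz with compact support, any $\nu$ will do. In the Laplace case the inverse scores have infinite mean as soon as $\max_j|b_j|\ge1$.
\end{example}

\section{The PSM estimator and its standard error}

Let $\wh\theta=(\wh a,\wh b)$ be the unrestricted maximum likelihood estimator. Put $\wh e_i=e_{\wh\theta}(X_i)$ and $\wh\I=n^{-1}\sum_i\wh e_i(1-\wh e_i)\wt X_i\wt X_i^\T$. Let $\mathcal J_i$ contain the $M$ subjects in the opposite arm who are closest to subject $i$ in $\mathrm{logit}\,\wh e$. Let $k_i$ be the number of sets $\mathcal J_j$ that contain $i$, and put $w_i=1+k_i/M$. These weights sum to $n$ in each arm. Define
\[
\wh N_\omega=\frac1n\sum_{W_i=\omega}w_iN_i,\qquad
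\wh Y_\omega=\frac1n\sum_{W_i=\omega}w_iY_i,\qquad
\wh Q_\beta=\frac{e^\beta\wh Y_1}{\wh Y_0+e^\beta\wh Y_1}.
\]
The PSM estimator $\wh\beta$ solves the weighted Cox equation
\[
G_n(\beta)=n\sum_{\omega=0}^1\int_0^\tau(\omega-\wh Q_\beta)\,\de\wh N_\omega=0.
\]
This is the estimator of Wang et al.\ (2019), except that distance is measured on the logit scale, as in Rosenbaum and Rubin (1985).

Our standard error is a variant of the nearest neighbor estimator of Abadie and Imbens (2016). Let $\de\wh\Lambda_0=\de(\wh N_0+\wh N_1)/(\wh Y_0+e^{\wh\beta}\wh Y_1)$. Obtain $\wh A$ and $\wh H_i$ from $A$ and $H_i$ by substituting $\wh\beta$, $\wh Q_{\wh\beta}$, $\wh N_\omega$ and $\wh\Lambda_0$. Let $i'$ be the nearest neighbor of $i$ in its own arm. Set
\begin{align}
\wh c&=\sum_iw_i(W_i-\wh e_i)\wt X_i(\wh H_i-\wh H_{i'}),\nonumber\\
\wh V&=\frac12\sum_iw_i^2(\wh H_i-\wh H_{i'})^2+\sum_iw_i\wh H_i\wh H_{i'}
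+\frac2M\sum_i\sum_{j\in\mathcal J_i}\wh H_i\wh H_j-\wh c^{\,\T}(n\wh\I)^{-1}\wh c,\label{eq:V}
\end{align}
and $\wh\sigma=\max(\wh V,0)^{1/2}/(n\wh A)$. The first term of $\wh V$ estimates the outcome noise given the score. The next two estimate the variation explained by the score, and the last is the gain from fitting it. The Wald interval is $\wh\beta\pm z_{1-\alpha/2}\wh\sigma$, where $z_{1-\alpha/2}$ is the standard normal quantile. No step divides by a propensity score.

\section{Main Results}

\subsection{Inference at every level of overlap}

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that $M=M_n=o\{(\log n)^{2\nu}\}$. Suppose also that at least one of the following holds:
\begin{itemize}
\item[(A)] $M_n\to\infty$;
\item[(B)] the variables $1/p_\theta(\omega\mid X)$, for $\theta\in\Theta$ and $\omega=0,1$, are uniformly integrable.
\end{itemize}
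Then $\wh\sigma\to0$ in probability, uniformly over $\Theta$, and
\[
\sup_{\theta\in\Theta}\ \sup_{x\in\R}\left|P_\theta\left(\frac{\wh\beta-\beta_0}{\wh\sigma}\le x\right)-\Phi(x)\right|\to0,
\]
where $\Phi$ is the standard normal distribution function. Along any convergent sequence $\theta_n\in\Theta$, the studentized estimator is asymptotically independent of $n^{1/2}(\wh\theta-\theta_n)$.
\end{theorem}

Under (A), $\Theta$ can be any ball. It may therefore contain a randomized trial, local departures from one, and designs whose inverse scores have infinite mean. The choice $M=\lceil\log\log n\rceil$ is valid for every $\nu$, and $M=\lceil\log n\rceil$ is valid when $\nu>1/2$.

The role of $M$ is explained by an inequality that holds in every sample:
\begin{equation}\label{eq:lind}
\max_iw_i\le1+(2/M)^{1/2}\|w\|,\qquad\text{where }\|w\|^2=\sum_iw_i^2.
\end{equation}
Extreme scores can make $\|w\|$ large, but a growing $M$ prevents any one subject from dominating it. Inverse probability weights obey no such inequality. The next theorem shows that (A) cannot be dropped when (B) fails.

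\begin{theorem}\label{t2}
Let $d=1$, and let $-X$, $T^{(0)}$ and $T^{(1)}$ be independent standard exponential variables. Let $C^{(\omega)}=\tau$ and $\theta=(0,b)$. Then Assumptions \ref{a1}--\ref{a4} hold, and for every fixed $M$ and every $x>0$,
\[
\liminf_{b\to\infty}\ \liminf_{n\to\infty}P_\theta\big(|\wh\beta-\beta_0|>x\wh\sigma\big)\ge e^{-(M+1)\tau}.
\]
\end{theorem}

Thus, for each fixed $M$, the studentized estimator fails to be asymptotically standard normal at some finite $b$. If $\tau$ is small, so that events are rare, the limiting coverage can be as close to zero as we please.

\subsection{Asymptotic results under weak overlap}

Write $\xi_n\asymp_pr_n$ if both $\xi_n/r_n$ and $r_n/\xi_n$ are bounded in probability.

\begin{theorem}\label{t3}
Assume the conditions of Theorem \ref{t1} with $\Theta=\{\theta\}$. If both inverse scores have finite mean, then $\wh\sigma\asymp_pn^{-1/2}$. Suppose instead that, for some $\gamma\in(1,2]$ and $c,C>0$, the probability $P\{p_\theta(\omega\mid X)\le t\}$ is at most $Ct^{\gamma-1}$ in both arms, and that in one arm it is at least $ct^{\gamma-1}$ for all small $t$. Then
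\[
\wh\sigma\asymp_p
\begin{cases}
n^{1/\gamma-1}M^{1/2-1/\gamma},&1<\gamma<2,\\
(n^{-1}\log n)^{1/2},&\gamma=2.
\end{cases}
\]
In each case $|\wh\beta-\beta_0|\asymp_p\wh\sigma$.
\end{theorem}

\subsection{Asymptotic results under weak confounding}

Now let $\theta_n=(a,n^{-1/2}h)$ for fixed $a$ and $h$. The case $h=0$ is a randomized trial. Put $p_1=1-p_0=(1+e^{-a})^{-1}$ and $\Sigma=\var(X)$. For a unit vector $u$, let $S=u^\T X$ and define $c(u)$ and $V(u)$ by
\begin{align*}
c(u)&=p_0E[\cov\{X,H(1)\mid S\}]-p_1E[\cov\{X,H(0)\mid S\}],\\
A^2V(u)&=\sum_{\omega=0}^1\left(\frac{2M+1}{2Mp_\omega}-\frac{p_\omega}{2M}\right)E[\var\{H(\omega)\mid S\}]
+E\big[E\{H(0)+H(1)\mid S\}^2\big]-\frac{c(u)^\T\Sigma^{-1}c(u)}{p_0p_1}.
\end{align*}
This has the form of the variance in Wang et al.\ (2019, Theorem 2), evaluated in direction $u$. The minus sign in $c(u)$ agrees with the covariance computed in their proof, although their statement has a plus sign.

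\begin{theorem}\label{t4}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that $M$ is fixed. Under $P_{\theta_n}$,
\[
\big(n^{1/2}(\wh\beta-\beta_0),\ n\wh\sigma^2\big)\to\big(V(U_h)^{1/2}Z,\ V(U_h)\big)
\]
in distribution. Here $Z$ is standard normal, and $U_h$ is the direction of an independent $\N\{h,(p_0p_1\Sigma)^{-1}\}$ vector. The limit of $n^{1/2}(\wh\beta-\beta_0)$ is normal if and only if $V$ is constant on the unit sphere.
\end{theorem}

To see that $V$ need not be constant, put $g_\omega=E\{H(\omega)\mid X\}$ and $g=(p_0/p_1)^{1/2}g_1-(p_1/p_0)^{1/2}g_0$. Rearranging gives
\begin{align*}
A^2V(u)={}&\sum_\omega\frac{EH(\omega)^2}{p_\omega}-E\{E(g\mid S)^2\}-\big|\Sigma^{-1/2}E\{\cov(X,g\mid S)\}\big|^2\\
&+\frac1{2M}\sum_\omega\Big(\frac1{p_\omega}-p_\omega\Big)E[\var\{H(\omega)\mid S\}].
\end{align*}
Take the normal case of Example \ref{ex} with $d\ge2$ and $\beta_0=0$. There $H(\omega)$ is monotone in $U$, so $g_\omega$ is a nonzero multiple of $\psi(X)$. When $u$ is the first coordinate vector, the two subtracted terms total $Eg^2$. When $u$ is the second, they total at most $Eg^2$ by Bessel's inequality, and the last term is strictly larger. Hence PSM is not asymptotically normal in this randomized trial. Its Wald interval is nevertheless valid. This agrees with the coverage of 94--95\% that Wang et al.\ (2019) report for their asymptotic interval under a constant score and a correct model.

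\subsection{Average treatment effects}

The same proofs apply to the estimator of Abadie and Imbens (2016).

\begin{corollary}\label{cor}
Let $O^{(0)}$ and $O^{(1)}$ be bounded potential outcomes, and redefine $H(\omega)=(2\omega-1)(O^{(\omega)}-EO^{(\omega)})$. Drop Assumption \ref{a1}, and impose Assumption \ref{a4}(i) on the regressions of $O^{(\omega)}$ and of its square. Then Theorems \ref{t1}, \ref{t3} and \ref{t4} hold for $\beta_0=E(O^{(1)}-O^{(0)})$ and $\wh\beta=n^{-1}\sum_i(2W_i-1)w_iO_i$. Here $A=\wh A=1$, and $\wh H_i$ is centered at the weighted mean of its arm.
\end{corollary}

For a mean outcome and a score with an exact power tail of index $\gamma\in(1,2)$, untrimmed IPW has error of order $n^{1/\gamma-1}$ and a stable limit, under the outcome conditions of Ma and Wang (2020). When our conditions hold as well, the matching error is smaller by the diverging factor $M^{1/\gamma-1/2}$. Matching gains by extrapolating into the tail of the score, and this is why Assumption \ref{a4}(i) requires flattening.

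\section{Discussion and future studies}

Under our assumptions, PSM does not need trimming, but it does need a growing number of matches. It also needs no preliminary check that confounding is present. The same interval is valid whether the estimator is root-$n$ normal, root-$n$ mixed normal, or slower than root-$n$.

The results have several limitations. They are uniform over assignment mechanisms for a fixed law of the covariates and potential outcomes, and they require a correct logistic model. They do not cover discrete covariates or matching on the probability scale. They are also asymptotic. Our bounds involve $M^{-1/2}$ and $M^{1/2}(\log n)^{-\nu}$, which may vanish slowly, and we report no simulations. Wang et al.\ (2019) observed undercoverage of their asymptotic interval under weak overlap at $n=1000$ with $M\le5$, so a data-driven choice of $M$ is a natural next question. Theorem \ref{t2} suggests that such a choice should depend on the event rate.

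\appendix
\section*{APPENDIX}

\section{Notation and a lemma on the matching weights}

It suffices to argue along sequences $\theta_n=(a_n,b_n)\to\theta_\infty$ in $\Theta$, passing to subsequences when convenient. Write $P=P_{\theta_n}$, and let $\I$ be the Fisher information at $\theta_\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on a direction $u$. We ignore the exponentially unlikely event that an arm has fewer than $M+2$ subjects.

We use two sets of standard facts. First, the logistic likelihood is log-concave and locally asymptotically normal, the normalized observed information converges to $\I$ uniformly on shrinking neighborhoods of $\theta_\infty$, and $\wh h=n^{1/2}(\wh\theta-\theta_n)\to\N(0,\I^{-1})$ (van der Vaart, 1998, Chapters 5--7). Second, a log-concave density is at most $Ce^{-c|x|}$ and is bounded below on some ball, and its one-dimensional projections have log-concave distribution functions (Saumard and Wellner, 2014).

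For a unit vector $u$, put $S_i=u^\T X_i$ and $\G=\sigma\{(S_i,W_i):i\le n\}$. Define $\mathcal J_i$, $w_i$ and $i'$ by matching on $S$. They are $\G$-measurable and do not depend on the sign of $u$. The actual matches correspond to $\wh u=\wh b/|\wh b|$.

Let $\theta_n(u)=(a_n,(u^\T b_n)u)$ be the projection of $\theta_n$ onto the plane $\mathcal L_u=\{(a,tu):a,t\in\R\}$, and put $P^u=P_{\theta_n(u)}$. Under $P^u$, $W$ is independent of $X$ and the potential times given $S$. Call a sequence $u_n$ \emph{local} if $n^{1/2}|\theta_n(u_n)-\theta_n|$ is bounded. Then $P^{u_n}$ and $P$ are mutually contiguous. Passing to a nearby law under which the matching score is the true score is a device of Abadie and Imbens (2016).

In the rest of this section we work under $P^u$. Fix an arm $\omega$, and call its members \emph{donors} and the other subjects \emph{recipients}. After changing the sign of $S$ if necessary,
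\[
p(s)=P^u(W=\omega\mid S=s)=\{1+\exp(-\bar a-\bar bs)\}^{-1},\qquad|\bar a|\le C,\quad0\le\bar b\le C.
\]
Let $F$ be the distribution function of $S$. Choose $s_0<0$ such that $|X|\ge|s_0|$ has probability at most $1/4$ under $f_0$. Under $f_0$, the logarithm of the distribution function of $S$ is concave and rises by at least $\log3$ between $s_0$ and $-s_0$. Assumption \ref{a3} therefore gives
\begin{equation}\label{eq:tail}
F(s-y)\le Ce^{-cy}F(s)\qquad(s\le s_0,\ y\ge0).
\end{equation}
Fix $\ell$ so that $F(s-\ell)\le F(s)/2$ for $s\le s_0$. Since $p(s-\ell)\ge cp(s)$, we have $E\{p(S);S\le s\}\ge cp(s)F(s)$ for $s\le s_0$. The same bound holds for $s>s_0$, because $p(s_0)\ge c$.

Define $s_*$ by $nE\{p(S);S\le s_*\}=M$, and put $p_*=p(s_*)$ and $n_*=nF(s_*)$. Then
\begin{equation}\label{eq:star}
M/p_*\le n_*\le CM/p_*.
\end{equation}
Let $\phi_\omega=1/\max(p,p_*)$, and define
\[
\rho^2=\rho^2(u)=n\sum_\omega E\phi_\omega(S),\qquad
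B_\omega(g)=\frac1M\sum_{W_j\ne\omega}\ \sum_{i\in\mathcal J_j}|g(S_i)-g(S_j)|.
\]
By (\ref{eq:star}), $\rho^2\ge n_*/p_*\ge cn_*^2/M$.

\begin{lemma}\label{l1}
Let $M=o\{(\log n)^{2\nu}\}$ and $\delta_n=n^{-1/6}+M^{1/2}(\log n)^{-\nu}$. Under $P^u$ the following hold.
\begin{itemize}
\item[(i)] Uniformly in $u$, we have $n\le\rho^2\le Cn^{2-c}$, $E\|w\|^2\le C\rho^2$ and $\rho/\|w\|=O_p(1)$.
\item[(ii)] For regular $g$, $EB_\omega(g)^2\le C\delta_n^2\rho^2$, where $C$ depends on $g$ only through its regularity constant.
\item[(iii)] Under (A) or (B), $E\max_iw_i^2=o(\rho^2)$ along every local sequence.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Crossing bounds.} Let $D(s)$ be $M^{-1}$ times the number of matched recipient--donor pairs whose members lie on opposite sides of $s$. For $g$ of bounded variation, almost surely
\begin{equation}\label{eq:BD}
B_\omega(g)\le\int D(s)\,|\de g|(s).
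\end{equation}
Let $R_M^+(s)$ count the subjects to the right of $s$ up to the $M$th donor, or all of them if there are fewer than $M$ donors there. Define $R_M^-(s)$ in the same way to the left. A recipient matched across $s$ has fewer than $M$ donors between itself and $s$, so $D\le R_M^-+R_M^+$. Given all the $S_i$, $R_M^+(s)$ is stochastically dominated by a sum of $M$ geometric variables with parameter $p(s)$. Its conditional mean is thus at most $M/p(s)$, and its $L^4$ norm is at most $CM/p(s)$.

Let $s\le s_0$ with $F(s)>0$. The part of $R_M^-(s)$ that comes from $(s-\ell,s]$ is bounded in the same way. Subjects farther to the left contribute only if this interval contains fewer than $M$ donors. A subject is a donor in the interval with probability $\pi\ge cp(s)F(s)$. The second moment of their contribution is therefore at most
\[
nF(s)P\{\mathrm{Bin}(n-1,\pi)<M\}+n(n-1)F(s)^2P\{\mathrm{Bin}(n-2,\pi)<M\}
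\le\frac{MF(s)}\pi+\frac{M(M+1)F(s)^2}{\pi^2}.
\]
Here we applied Markov's inequality to $1/(B+1)$ and $1/\{(B+1)(B+2)\}$, with $B$ the respective binomial variable. Their means are at most $1/(n\pi)$ and $1/\{n(n-1)\pi^2\}$. For $s>s_0$, bound $R_M^-(s)$ by $R_M^-(s_0)$ plus the part from $(s_0,s]$, where $p\ge c$. Altogether, with $\|\cdot\|_2$ denoting the $L^2$ norm,
\begin{equation}\label{eq:D1}
\|D(s)\|_2\le CM/p(s)\qquad\text{for all }s.
\end{equation}

For $s\le s_*$ we need a second bound. Let $m(s)$ count the subjects with $S_i\le s$, and let $m'(s)$ count the donors among them. Separating the recipients to the left and to the right of $s$ gives
\[
D(s)\le m(s)+\min\{1,m'(s)/M\}\,\{m(s_*)+R_M^+(s_*)\}.
\]
Since $p$ is nondecreasing, $Em'(s)/M\le F(s)/F(s_*)$. By (\ref{eq:star}), the last factor has $L^4$ norm at most $Cn_*$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:D2}
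\|D(s)\|_2\le Cn_*\{F(s)/F(s_*)\}^{1/4}\qquad(s\le s_*).
\end{equation}

\emph{Proof of (ii).} If $n_*\le n^{1/3}$, then $\|D(s)\|_2\le Cn^{1/3}$ for all $s$, and (\ref{eq:BD}) gives $\|B_\omega(g)\|_2\le Cn^{-1/6}\rho$.

Otherwise $p_*\le n^{-1/4}$ for large $n$, so $\bar bs_*\le-c\log n$. Also $F(s_*)\ge1/n$, which implies $|s_*|\le C\log n$. Hence $\bar b\ge c$ and $s_*\le-c\log n$. For $s\ge s_*$ we have $M/p(s)\le M+n_*e^{-\bar b(s-s_*)}$. Together with (\ref{eq:tail}), (\ref{eq:D1}) and (\ref{eq:D2}), this gives $\|D(s)\|_2\le C(M+n_*e^{-c|s-s_*|})$ for all $s$. Apply Minkowski's inequality to (\ref{eq:BD}) and sum over unit intervals to get
\[
\|B_\omega(g)\|_2\le C\{M+n_*(\log n)^{-\nu}\}\le C\delta_n\rho.
\]

\emph{Proof of (i).} We have $1\le\phi_\omega\le\min(1/p,n)\le n^{1-c}p^{-c}$, and $Ep(S)^{-c}\le C$ for small $c$. This gives the bounds on $\rho$.

Two recipients who share a donor have fewer than $2M$ donors between them. Therefore
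\begin{equation}\label{eq:pairs}
\sum_{\text{donors}}\Big(\frac{k_i}M\Big)^2=\frac1{M^2}\sum_{\text{recipients }j,l}|\mathcal J_j\cap\mathcal J_l|
\le\frac1M\sum_{\text{recipients }j}\{1+2R_{2M}^+(S_j)\}.
\end{equation}
Given subject $j$, the mean of $R_{2M}^+(S_j)$ is at most $2M/p(S_j)$. If $S_j\le s_*$, it is also at most $n_*+2M/p_*$. It is thus at most $CM\phi_\omega(S_j)$, which proves $E\|w\|^2\le C\rho^2$.

For the lower bound, put $\rho_\omega^2=nE\phi_\omega(S)$. We show that $\rho_\omega^2/\sum_{\text{donors}}w_i^2=O_p(1)$. Along a subsequence, one of two cases holds.

Suppose that $\rho_\omega^2=O(n_*^2/M)$, so that $n_*\to\infty$. The subjects below $s_*$ pass all their weight to the donors below $s_*$ and the next $M$ donors. Hence $\sum_{\text{donors}}w_i^2\ge m(s_*)^2/\{m'(s_*)+M\}$. The numerator is $n_*^2\{1+o_p(1)\}$ and the denominator is $O_p(M)$, as required.

Suppose instead that $n_*^2/M=o(\rho_\omega^2)$. By (\ref{eq:BD}) and (\ref{eq:D1}), $EB_\omega(\phi_\omega)\le CM/p_*^2=o(\rho_\omega^2)$. The variance of $\sum_{j=1}^n\phi_\omega(S_j)$ is at most $\rho_\omega^2/p_*=o(\rho_\omega^4)$. Thus $\sum_{\text{donors}}w_i\phi_\omega(S_i)=\rho_\omega^2\{1+o_p(1)\}$. Since $E\sum_{\text{donors}}\phi_\omega(S_i)^2\le\rho_\omega^2$, the Cauchy--Schwarz inequality finishes the proof.

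\emph{Proof of (iii).} A recipient matched to donor $i$ has all its matches among the at most $2M-1$ donors within $M-1$ ranks of $i$. The counts $k_l$ of these donors sum to at least $Mk_i$, so their squares sum to at least $Mk_i^2/2$. This proves (\ref{eq:lind}), and with (i) it settles case (A).

Under (B), split $k_i$ according to whether the recipient has $p(S_j)\ge n^{-1/4}$. Among the subjects with $p(S_j)\ge n^{-1/4}$, the longest run of consecutive recipients has second moment $O(n^{1/2}\log^2n)$. Such recipients contribute at most twice this run length to any $k_i/M$.

For the other recipients, choose $C$ so that $\max_j|X_j|>C\log n$ has probability $O(n^{-2})$. That event contributes $O(1)$ to $E\max_iw_i^2$. On $\{|X|\le C\log n\}$, locality implies that $p(S)$ and $p_{\theta_n}(\omega\mid X)$ are eventually within a factor of two of each other. Restricted to these recipients, the bound (\ref{eq:pairs}) has mean at most
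\[
CnE\{1/p(S);\ p(S)<n^{-1/4},\ |X|\le C\log n\},
\]
which is $o(n)$ by (B).
\end{proof}

\section{From a fixed direction to the fitted direction}

Choose a ball with center $x_0$ and radius $2r_0$ on which $f\ge c$, and put $c_0=P(|X-x_0|\le r_0)/4$. Let $I_1,I_2,I_3$ be the first three blocks of $\lceil c_0n\rceil$ indices in the set $\{i:|S_i-u^\T x_0|\le r_0\}$. If that set is too small, take the blocks to be empty. The blocks are $\G$-measurable. With probability tending to one they are nonempty for all $u$ simultaneously, because the set contains every $i$ with $|X_i-x_0|\le r_0$.

Call a quantity \emph{blind} if, for one fixed $l$, it is determined by $u$, $\G$ and the records of the subjects outside $I_l$. Every $\G$-measurable quantity is blind. All quantities below are jointly measurable in $u$ and the data, and are even in $u$. To ensure this, conditional laws given $u^\T X$ are defined from the density $f$.

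\begin{lemma}\label{l2}
\begin{itemize}
\item[(a)] Let $E_n(u)$ be blind events with $P^{u_n}\{E_n(u_n)\}\to0$ for every local sequence. Then $P\{E_n(\wh u)\}\to0$. If $n^{1/2}b_n$ is bounded, it is enough to check constant sequences. In particular, $o_p$ and $O_p$ bounds for blind variables carry over to $\wh u$.
\item[(b)] Let $\xi(u)$ be a sum of Euclidean vectors, each centered given $\G$ under $P^u$. Suppose that each term depends only on $\G$ and on the records of at most two subjects, whose indices are $\G$-measurable. If every subsum has conditional second moment at most $\bar\xi(u)^2$, where $\bar\xi(u)$ is $\G$-measurable, then $\xi(\wh u)=O_p\{\bar\xi(\wh u)\}$.
\item[(c)] Let $\xi(u)=\sum_i\psi_i$, where the real variable $\psi_i$ depends only on $u$, $\G$ and record $i$. Suppose that there is a constant $L$ such that, under $P$ and along every local sequence,
\[
P\Big\{\sum_i\var(\psi_i\mid\G)\le L\Big\}\to1,\qquad(\xi(u_n),\wh h)\to\N(0,1)\otimes\N(0,\I^{-1}).
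\]
Then $(\xi(\wh u),\wh h)$ has the same limit.
\end{itemize}
\end{lemma}

\begin{proof}
Part (b) follows from (a). Each term avoids at least one of the three blocks, so $\xi$ splits into three blind subsums, and Markov's inequality applies to each.

Parts (a) and (c) are immediate when $d=1$, so let $q=d-1\ge1$. Split the sample space according to which coordinate of $\wh b$ is largest in absolute value. We treat the event that it is the last coordinate, and restrict all expectations involving $\wh v$ below to this event. The other cases are identical.

\emph{Step 1: an exact formula.} Write $X_i=(Z_i,X_{id})$ with $Z_i\in\R^q$. Then $\wh b$ is proportional to $(\wh v,1)$ for some $\wh v\in[-1,1]^q$. For $v$ in this cube, let $u(v)$ be the direction of $(v,1)$. In this proof we rescale the index to $S_i=X_{id}+v^\T Z_i$, which does not change $\G$.

Let $\wt\theta=(\wt a,\wt t(v,1))$ maximize the likelihood over $\mathcal L_{u(v)}$. Put
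\[
\wt h=n^{1/2}(\wt\theta-\theta_n),\qquad r_i=W_i-e_{\wt\theta}(X_i),\qquad\Psi=n^{-1/2}\sum_ir_iZ_i.
\]
The variables $\wt\theta$ and $r_i$ are $\G$-measurable, and they are smooth in $(S_i)$ on the open set where the restricted maximum exists. For a design of full rank, concavity shows that $\wh v=v$ exactly when $\Psi=0$ and $\wt t\ne0$.

At such a point, differentiate $\Psi$ and the equations $\sum_ir_i(1,S_i)=0$ with respect to $v$. The result is that $\partial_v\Psi$ equals $-n^{1/2}\wt t$ times the Schur complement of the $(1,S)$ block in $\wh\I$, where $\wh\I$ is written in the coordinates $(1,S,Z)$. Let $\mathcal D_v(\wh\I)$ be the determinant of that complement, and put
\[
J=|\det\partial_v\Psi|=(n^{1/2}|\wt t|)^q\,\mathcal D_v(\wh\I),\qquad J_0=(n^{1/2}|\wt t|)^q\,\mathcal D_v(\I).
\]
The variable $J_0$ is $\G$-measurable, and at $\wh v$ we have $J_0/J\to1$ in probability.

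Fix the treatments. Up to null sets, we may parametrize the covariates $x=(X_i)_{i\le n}$ by $(v,S_1,\ldots,S_n,Z_1,\ldots,Z_{n-1})$, where $v=\wh v$ and $Z_n=-\sum_{i<n}r_iZ_i/r_n$. The map $(v,x)\mapsto(v,S,Z_1,\ldots,Z_{n-1},\Psi)$ has absolute Jacobian $(|r_n|/n^{1/2})^q$. The map $(v,x)\mapsto(x,\Psi)$ has absolute Jacobian $J$ where $\Psi=0$. The two maps share the coordinate $\Psi$, so the parametrization has Jacobian $J(n^{1/2}/|r_n|)^q$. Hence, for a nonnegative function $g(v)$ of $v$ and the data that vanishes when $\wt\theta$ does not exist,
\begin{equation}\label{eq:KR}
E\{g(\wh v)/J\}=\int_{[-1,1]^q}E\langle g(v)\rangle\,\de v,\qquad
\langle g\rangle=\Big(\frac{n^{1/2}}{|r_n|}\Big)^q\int\bar g\prod_{i=1}^nf_i(z_i)\,\de z_1\cdots\de z_{n-1}.
\end{equation}
Here $z_n=-\sum_{i<n}r_iz_i/r_n$, $f_i$ is the density of $Z_i$ given $\G$ under $P$, and $\bar g$ is the mean of $g$ given the covariates and treatments. Thus $\langle g\rangle$ is the conditional density of $\Psi$ at zero, weighted by $g$. By linearity, (\ref{eq:KR}) extends to complex $g$ whenever it is finite for $|g|$.

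\emph{Step 2: the range of integration.} Let $\chi\ge0$ be continuous and supported in a ball of radius $R$ about the origin. Constants may now depend on $\chi$. Put $\kappa_n=1+n^{1/2}|b_n|$. If $\chi(\wt h)\ne0$, then $J_0\le C\kappa_n^q$, and $v$ belongs to
\[
\Gamma_n=\{v\in[-1,1]^q:\ n^{1/2}|\theta_n(u(v))-\theta_n|\le R\}.
\]
For $v\in\Gamma_n$ and $b_n\ne0$, the sine of the angle between $u(v)$ and $b_n$ is at most $R/(n^{1/2}|b_n|)$. Consequently, whatever the size of $b_n$,
\begin{equation}\label{eq:vol}
\kappa_n^q\,\mathrm{vol}(\Gamma_n)\le C.
\end{equation}
Every sequence $v_n\in\Gamma_n$ gives a local sequence. Convergence along local sequences is therefore uniform over $\Gamma_n$.

\emph{Step 3: a Fourier bound.} Let $G\in\G$ be the event that $\wt\theta$ exists and the blocks are nonempty. Suppose that $G$ holds and $\chi(\wt h)\ne0$. For $i$ in a block, $c\le|r_i|\le1$. Moreover $f_i$ is proportional to $f(x)p_{\theta_n}(W_i\mid x)$ on a hyperplane that passes within $r_0$ of $x_0$. Hence $f_i\le C$ everywhere, and $f_i\ge c$ on a ball of radius $c$. Its characteristic function $\wh f_i$ therefore satisfies $1-|\wh f_i(\lambda)|^2\ge c\min(|\lambda|^2,1)$.

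Apply the inequality $1-\cos(x+y)\ge(1-\cos x)/2-(1-\cos y)$ to the differences between two conditionally independent copies of record $i$. For real $t$ and $\lambda\in\R^q$, this gives
\begin{equation}\label{eq:cf}
\big|E\{\exp(\ii t\psi_i+\ii\lambda^\T r_iZ_i/n^{1/2})\mid\G\}\big|^2\le\exp\{t^2\var(\psi_i\mid\G)-c\min(|\lambda|^2/n,1)\}.
\end{equation}
Suppose that $\sum_i\var(\psi_i\mid\G)\le L$. For $|\lambda|\le n^{1/2}$, the product of the moduli over a block is then at most $\exp(t^2L/2-c|\lambda|^2)$. Its integral over $|\lambda|>n^{1/2}$ is at most $Ce^{t^2L/2}n^{q/2}e^{-cn}$. To see this, use the Cauchy--Schwarz inequality and Plancherel's theorem for two factors, and (\ref{eq:cf}) for the others.

Taking all $\psi_i=0$ shows that $n^{-1/2}\sum_{i\in I_l}r_iZ_i$ has a continuous conditional density bounded by $C$. For a blind event $E_n$, integrating over the block first gives $\langle1_{E_n}\rangle\le CP(E_n\mid\G)$. By (\ref{eq:KR}),
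\begin{equation}\label{eq:dom}
E\big\{\chi(\wh h)\,(1_G1_{E_n}J_0)(\wh v)/J\big\}\le C\kappa_n^q\int_{\Gamma_n}P\{E_n(u(v))\}\,\de v.
\end{equation}
Under the hypothesis of (a), the right side tends to zero by contiguity and (\ref{eq:vol}). If $\kappa_n$ is bounded, dominated convergence shows that convergence for each fixed $v$ is enough. Now let $\chi$ equal one on a large ball. Part (a) follows because $\wh h$ is tight, $G$ holds at $\wh v$ with probability tending to one, and $J_0/J\to1$.

\emph{Step 4: proof of (c).} We first show that, at $\wh v$,
\begin{equation}\label{eq:ui}
E\{\chi(\wh h)1_G|J_0/J-1|\}\to0.
\end{equation}
The ratio $J_0/J$ is bounded when $\wh\I$ lies in a small fixed neighborhood of $\I$, so only the complementary event matters. On $\{\Psi=0\}$, $\wh\I$ equals the normalized observed information $\wt\I$ at $\wt\theta$. Write $\wt\I$ as $E(\wt\I\mid\G)$ plus two conditionally centered sums, one over $I_1$ and one over its complement. Along local sequences, both sums tend to zero by Chebyshev's inequality, and $\wt\I\to\I$, so $E(\wt\I\mid\G)\to\I$. The complementary event is thus covered by three blind events of vanishing probability. Now (\ref{eq:dom}) proves (\ref{eq:ui}).

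Add the condition $\sum_i\var(\psi_i\mid\G)\le L$ to $G$. By (a), $G$ still holds at $\wh v$ with probability tending to one. Since $\xi$ is additive, $\langle e^{\ii t\xi}\rangle$ is the value at zero of a convolution of integrable functions, several of which are bounded. This convolution is continuous, and its Fourier transform is integrable by Step 3. By (\ref{eq:ui}), (\ref{eq:KR}) and Fourier inversion, $E[\chi(\wh h)\{e^{\ii t\xi(\wh u)}-e^{-t^2/2}\}]$ differs by $o(1)$ from
\begin{equation}\label{eq:inv}
\frac{\kappa_n^q}{(2\pi)^q}\int_{\Gamma_n}\int_{\R^q}
E\Big[\chi(\wt h)1_G\frac{J_0}{\kappa_n^q}\,e^{\ii\lambda^\T\Psi}\big(e^{\ii t\xi}-e^{-t^2/2}\big)\Big]\de\lambda\,\de v.
\end{equation}

Fix $\lambda$ and a sequence $v_n\in\Gamma_n$. By the quadratic expansion of the log likelihood, $\wt h$ is, up to $o_p(1)$, the $\I$-orthogonal projection of $\wh h$ onto the plane $n^{1/2}(\mathcal L_{u(v_n)}-\theta_n)$. Similarly $\Psi$ is the $Z$ block of $\I(\wh h-\wt h)+o_p(1)$. Also $n^{1/2}\wt t$ is the last coordinate of $n^{1/2}\theta_n+\wt h$. Along a subsequence, the planes, $v_n$, $1/\kappa_n$ and $n^{1/2}b_n/\kappa_n$ all converge.

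In (\ref{eq:inv}), the factor that multiplies $e^{\ii t\xi}-e^{-t^2/2}$ is therefore bounded, and equals a fixed bounded continuous function of $\wh h$ plus $o_p(1)$. By the assumed asymptotic independence, the expectation tends to zero. Step 3 lets us integrate this convergence over $\lambda$, and (\ref{eq:vol}) lets us integrate it over $v$. Thus (\ref{eq:inv}) tends to zero. Sum over the $d$ cases and use the tightness of $\wh h$ to obtain (c).
\end{proof}

\section{Proof for Theorem 1}

For a direction $u$, define
\[
\mu_\omega(s)=E\{H(\omega)\mid S=s\},\quad\sigma_\omega^2(s)=\var\{H(\omega)\mid S=s\},\quad C_\omega(s)=\cov\{\wt X,H(\omega)\mid S=s\}.
\]
The functions $\mu_\omega$ and $\sigma_\omega^2$ have regular versions, uniformly in $u$. Indeed, $H(\omega)$ and $H(\omega)^2$ both have the form $\int_0^\tau g_1\,\de N^{(\omega)}+g_2(T^{(\omega)}\wedge C^{(\omega)}\wedge\tau)$, with $g_1$ and $g_2$ continuous and of bounded variation. Integration by parts writes such a variable as a constant plus integrals of $N^{(\omega)}(t)$ and $Y^{(\omega)}(t)$ against finite signed measures. Assumption \ref{a4}(i) then applies.

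\emph{Step 1: a pivot in a fixed direction.} We work under $P^u$ along a local sequence, and use the decomposition of Abadie and Imbens (2016). From now on $r_i=W_i-e_{\theta_n(u)}(X_i)$, which is $\G$-measurable. Put
\begin{gather*}
L_1=\rho^{-1}\sum_iw_i\{H_i-\mu_{W_i}(S_i)\},\qquad L_2=\rho^{-1}\sum_i(\mu_0+\mu_1)(S_i),\\
\Delta_1=n^{-1/2}\sum_ir_i\{\wt X_i-E(\wt X_i\mid S_i)\},\qquad\Delta_2=n^{-1/2}\sum_ir_iE(\wt X_i\mid S_i),\\
V_1=\rho^{-2}\sum_iw_i^2\sigma_{W_i}^2(S_i),\qquad V_2=n\rho^{-2}E\{(\mu_0+\mu_1)(S)^2\},\qquad
c_n=\frac1{\rho n^{1/2}}\sum_iw_ir_iC_{W_i}(S_i).
\end{gather*}
The normalized logistic score at $\theta_n(u)$ is $\Delta=\Delta_1+\Delta_2$. Define
\[
\varsigma^2=V_1+V_2-c_n^\T\I^{-1}c_n,\qquad\xi(u)=(L_1+L_2-c_n^\T\I^{-1}\Delta)/\varsigma,
\]
with $\xi=0$ if $\varsigma^2\le0$. Along a subsequence, $V_2$ converges and $\var(\Delta_j)\to\I_j$, where $\I_1+\I_2=\I$. By the law of large numbers, $\var(\Delta_1\mid\G)\to\I_1$.

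We first bound $\varsigma$ from below. Let $L_1'$ be $L_1$ with $H_i$ replaced by $E(H_i\mid X_i,W_i)$. Then $\cov(L_1',\Delta_1\mid\G)=c_n$, and Assumption \ref{a4}(ii) gives $\var(L_1'\mid\G)\le V_1-\sigma_0^2\|w\|^2/\rho^2$. By the Cauchy--Schwarz inequality, $c_n^\T\I^{-1}c_n\le\{1+o_p(1)\}\var(L_1'\mid\G)$. Since $V_1\le C\|w\|^2/\rho^2$, with probability tending to one
\begin{equation}\label{eq:low}
\varsigma^2\ge\tfrac12\sigma_0^2\|w\|^2/\rho^2,\qquad|c_n|\le C\|w\|/\rho.
\end{equation}
By Lemma \ref{l1}(i), $V_1$, $c_n$, $\varsigma$ and $1/\varsigma$ are all $O_p(1)$.

Given $\G$, the vector $(L_1,\Delta_1)$ is a sum of independent centered terms. The sum of their conditional third absolute moments is $o_p(1)$, by Lemma \ref{l1}(i) and (iii). Its conditional characteristic function therefore differs by $o_p(1)$ from that of a centered normal vector with variances $V_1$ and $\I_1$ and covariance $c_n$. The vector $(L_2,\Delta_2)$ is $\G$-measurable, and its two components are uncorrelated because $E(r_i\mid S_i)=0$.

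We show that $(L_2,\Delta_2)$ is asymptotically normal and independent of $(V_1,c_n)$, by the method of Tikhomirov (1980). Write a linear combination of its coordinates as $L=n^{-1/2}\sum_j\ell_j$. The $\ell_j$ are independent, identically distributed and centered, with bounded moments of every order. Let $\Upsilon$ be a bounded Lipschitz function of $(V_1,c_n)$. Let $\Upsilon_j$ be its value after deleting subject $j$ and rematching, with the same normalizing constants.

The deletion changes $w$ by $2w_j$ in $\ell^1$ norm. Subject $j$ loses $w_j$, its donors lose one in total, and $k_j/M$ passes to new donors. No weight exceeds $2\max_iw_i$ afterwards. Hence
\[
|\Upsilon-\Upsilon_j|\le C\eta\,w_j/\rho,\qquad\text{where }\eta=\max_iw_i/\rho+n^{-1/2}\max_i|C_{W_i}(S_i)|\text{ and }E\eta^2\to0.
\]
Outside an event of probability $O(n^{-2})$, we have $\sum_j(1+|\ell_j|)^2\le Cn$. Two applications of the Cauchy--Schwarz inequality give
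\[
E\Big\{n^{-1/2}\sum_j(1+|\ell_j|)|\Upsilon-\Upsilon_j|\Big\}\le CE(\eta\|w\|/\rho)+o(1)\to0.
\]

Let $\varphi_n(t)=E(\Upsilon e^{\ii tL})$, so that $\varphi_n'(t)=\ii n^{-1/2}\sum_jE(\ell_j\Upsilon e^{\ii tL})$. Replace $\Upsilon$ by $\Upsilon_j$ in the $j$th term. Use the independence of $\ell_j$ from $(\Upsilon_j,L-n^{-1/2}\ell_j)$, expand $\exp(\ii t\ell_j/n^{1/2})$ to first order, and restore $\Upsilon$ and $L$. This gives $\varphi_n'(t)=-tE(\ell_1^2)\varphi_n(t)+o(1)$, uniformly for bounded $t$. Therefore $\varphi_n(t)=E(\Upsilon)\exp\{-t^2E(\ell_1^2)/2\}+o(1)$, as claimed.

In any subsequential limit, given $(V_1,c_n)$, the vector $(L_1+L_2,\Delta)$ is thus centered normal with variances $V_1+V_2$ and $\I$ and covariance $c_n$. The variable $\xi$ is the standardized residual from regressing the first component on the second. Hence $(\xi,\Delta)\to\N(0,1)\otimes\N(0,\I)$ under $P^u$.

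Up to $o_p(1)$, both $\log(\de P/\de P^u)$ and $\wh h$ are affine functions of $\Delta$. By Le Cam's third lemma, $(\xi,\wh h)\to\N(0,1)\otimes\N(0,\I^{-1})$ under $P$.

\emph{Step 2: the fitted direction.} The statistic $\xi(u)$ is additive in the sense of Lemma \ref{l2}(c). Under $P$, the conditional variances of its terms sum to at most
\[
\frac{C\|w\|^2}{\rho^2\varsigma^2}+\frac{C|c_n|^2}{n\varsigma^2}\sum_iE(|\wt X_i|^2\mid\G).
\]
By (\ref{eq:low}), contiguity and the law of large numbers, this is below a fixed constant with probability tending to one. Lemma \ref{l2}(c) therefore applies. Lemma \ref{l2}(a) carries over to $\wh u$ the bounds on $\varsigma$ and $c_n$, and the bounds in probability implied by Lemma \ref{l1}.

Since $\wh\theta\in\mathcal L_{\wh u}$, we have $|\theta_n(\wh u)-\theta_n|\le|\wh\theta-\theta_n|$. A Taylor expansion of the score gives $\I^{-1}\Delta=n^{1/2}\{\wh\theta-\theta_n(\wh u)\}+o_p(1)$ at $\wh u$. The leading term lies in $\mathcal L_{\wh u}$. The vector $c_n$ is orthogonal to that plane, because $1$ and $S$ are constant given $S$. Hence $c_n^\T\I^{-1}\Delta=o_p(1)$ at $\wh u$.

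Finally, $|\sum_iw_iH_i-\rho(L_1+L_2)|\le\sum_\omega B_\omega(\mu_\omega)=o_p(\rho)$. With all quantities evaluated at $\wh u$, we conclude that
\begin{equation}\label{eq:clt}
\Big(\frac{\sum_iw_iH_i}{\rho\varsigma},\ \wh h\Big)\to\N(0,1)\otimes\N(0,\I^{-1}).
\end{equation}

\emph{Step 3: linearization of the Cox equation.} This step uses neither (A) nor (B). Put $\epsilon=\rho/n\le Cn^{-c}$ and $K=\lceil\epsilon^{-1}\delta_n^{-1/2}\rceil$. Choose $0=t_0<\cdots<t_K=\tau$ so that $y_\omega$, $n_\omega$ and $\Lambda_0$ change by at most $C/K$ on each cell. Let $\zeta(t)$ be the vector of the four errors $\wh N_\omega-n_\omega$ and $\wh Y_\omega-y_\omega$. Write $\zeta_j=\zeta(t_j)$ and $\zeta_j'=\ze_j-\zeta_{j-1}$.

Let $g$ be $N^{(\omega)}(t_j)$ or $Y^{(\omega)}(t_j)$, and put $\mu_g(s)=E(g\mid S=s)$. The corresponding error is
\begin{equation}\label{eq:dec}
\frac1n\sum_{W_i=\omega}w_i\{g_i-\mu_g(S_i)\}+\frac1n\sum_{i=1}^n\{\mu_g(S_i)-Eg\}+\text{remainder},
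\end{equation}
where the remainder is $\G$-measurable and at most $B_\omega(\mu_g)/n$ in absolute value. As $j$ varies, the values of $g$ have sum of squares at most $K+1$, and their increments have sum of squares at most one. Apply Lemma \ref{l2}(b) to the first term, viewed as a vector indexed by $j$. Apply Markov's inequality, Lemma \ref{l1}(ii) and Lemma \ref{l2}(a) to the other two. At $\wh u$, this yields
\[
\sum_j|\zeta_j|^2=O_p(K\epsilon^2),\qquad\sum_j|\zeta_j'|^2=O_p(\epsilon^2+K\delta_n^2\epsilon^2).
\]
Since $\delta_n\ge(\log n)^{-\nu}$, we have $K\epsilon^2\to0$. Monotonicity then gives $\sup_t|\zeta(t)|=o_p(1)$.

Write $\wh Q=\wh Q_{\beta_0}$ and $\de\mathcal M=\sum_\omega(\de\wh N_\omega-\wh Y_\omega e^{\beta_0\omega}\de\Lambda_0)$. The identity $\sum_\omega(\omega-\wh Q)\wh Y_\omega e^{\beta_0\omega}=0$ gives
\begin{equation}\label{eq:rem}
\frac1nG_n(\beta_0)-\frac1n\sum_iw_iH_i=-\int_0^\tau(\wh Q-Q)\,\de\mathcal M.
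\end{equation}
With probability tending to one, both $\wh Y_\omega(\tau)$ exceed a positive constant. On that event, $|(\wh Q-Q)(t_j)|\le C|\zeta_j|$. On cell $j$, the oscillation of $\wh Q-Q$ and the variation of $\mathcal M$ are each at most $C(|\zeta_j'|+1/K)$. Because $\de n_\omega=y_\omega e^{\beta_0\omega}\de\Lambda_0$, the increment of $\mathcal M$ over the cell is at most $C(|\zeta_j'|+|\zeta_j|/K+1/K^2)$ in absolute value.

On each cell, write the integrand as its value at $t_j$ plus a remainder. The absolute value of (\ref{eq:rem}) is then at most
\[
C\sum_j\Big(|\zeta_j||\zeta_j'|+\frac{|\zeta_j|^2}K+|\zeta_j'|^2+\frac1{K^2}\Big)
=O_p\Big(K^{1/2}\epsilon^2+K\delta_n\epsilon^2+\frac1K\Big)=o_p(\epsilon).
\]

All the processes involved converge uniformly and have bounded variation. Integration by parts therefore shows that $G_n(\beta_0)/n\to0$. It also shows that $-G_n'(\beta)/n$ converges uniformly near $\beta_0$ to a continuous function that equals $A$ at $\beta_0$. Since $G_n$ is monotone, $\wh\beta$ exists with probability tending to one and is consistent, and
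\begin{equation}\label{eq:lin}
nA(\wh\beta-\beta_0)=\{1+o_p(1)\}\sum_iw_iH_i+o_p(\rho).
\end{equation}
The same argument gives $\wh A\to A$ and $\max_i|\wh H_i-H_i|=o_p(1)$.

\emph{Step 4: the standard error.} We show that $\wh V/\rho^2=\varsigma^2+o_p(1)$ at $\wh u$. Replacing $\wh H$ by $H$ changes the first three terms of (\ref{eq:V}) by $o_p(\rho^2)$. By the Cauchy--Schwarz inequality it changes $\wh c$ by $o_p(\rho n^{1/2})$. So does replacing $W_i-\wh e_i$ by $r_i$, because they differ by at most $O_p(n^{-1/2})|\wt X_i|$.

We may now apply Lemma \ref{l2}(b). Two terms are conditionally independent unless they share a subject. For bounded terms with nonnegative coefficients, every subsum therefore has conditional variance at most $C\sum_l\alpha_l^2$, where $\alpha_l$ is the total coefficient of the terms that involve subject $l$. Each subject equals $i'$ for at most two indices $i$. In the double sum of (\ref{eq:V}), $\alpha_l=2w_l$.

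The resulting variance bounds for the first three terms of (\ref{eq:V}) are $C\sum_iw_i^4$, $C\|w\|^2$ and $C\|w\|^2$. Each is $o_p(\rho^4)$. In $\wh c$, each term shares a subject with boundedly many others, so the bound is $C\sum_iw_i^2E(|\wt X_i|^2\mid S_i)=o_p(n\rho^2)$. All four sums may thus be replaced by their means given $\G$ under $P^u$. By Lemma \ref{l2}(a), it remains to evaluate these means along local sequences.

Within an arm, the intervals from $S_i$ to $S_{i'}$ cover each gap at most twice. Hence $\sum_i|g(S_i)-g(S_{i'})|\le C$ for regular $g$. It follows that the conditional mean of the first term of (\ref{eq:V}) is $\rho^2V_1+O(\max_iw_i^2)$. The means of the next two terms add to
\[
\sum_i(\mu_0+\mu_1)(S_i)^2+O\Big\{\max_iw_i+\sum_\omega B_\omega(\mu_\omega)\Big\}=\rho^2V_2+o_p(\rho^2).
\]
The mean of $\wh c$ is
\[
\rho n^{1/2}c_n+O\big\{\max_iw_i\cdot\max_i|E(\wt X_i\mid S_i)|\big\}=\rho n^{1/2}\{c_n+o_p(1)\}.
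\]
This proves the claim, and therefore
\begin{equation}\label{eq:se}
\wh\sigma=\{1+o_p(1)\}\frac{\rho\varsigma}{nA}\asymp_p\frac{\rho(\wh u)}n.
\end{equation}
Combine (\ref{eq:clt}), (\ref{eq:lin}) and (\ref{eq:se}). Since the sequence $\theta_n$ was arbitrary, compactness of $\Theta$ and P\'olya's theorem give Theorem \ref{t1}. \qed

\section{Proof for Theorem 2}

The assumptions hold because the outcomes are independent of $X$. Here $S=X$, $\beta_0=0$ and $Q=1/2$. A treated subject with no event by time $\tau$ has $H_i=-\tau/2$.

Fix $b\ge2$, and take the treated subjects as donors. For $s\le0$ we have $F(s)=e^s$ and $e^{bs}/2\le p(s)\le e^{bs}$. Consequently
\[
M(1+b)\le ne^{(1+b)s_*}\le2M(1+b),\qquad Em'(s)\le2Me^{(1+b)(s-s_*)}.
\]
As $n\to\infty$, $n_*=ne^{s_*}$ is of order $n^{b/(1+b)}$. Thus $n=o(n_*^2)$, and direct integration gives $\rho=O(n_*)$. Each subject is a control with conditional probability at least $1/2$, so by (\ref{eq:pairs}) the squared weights of the controls have total mean $O(n)$.

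Let $\mathcal E$ be the set of the $M$ lowest donors. A recipient matched to a donor outside $\mathcal E$ must lie above some donor. Given all the $S_i$, that event for subject $j$ is independent of $R_{2M}^+(S_j)$. The argument for (\ref{eq:pairs}) therefore gives
\[
E\sum_{\text{donors }i\notin\mathcal E}\Big(\frac{k_i}M\Big)^2
\le5nE\left[\frac{\min\{1,2Me^{(1+b)(S-s_*)}\}}{p(S)}\right]
\le10ne^{(1-b)s_*}\Big(M+\frac1{b-1}\Big)\le\frac{20n_*^2}b.
\]
With probability at least $1-2Me^{-(1+b)/2}$, no donor lies below $s_*-1/2$. In that case $\mathcal E$ receives the whole weight of the $\{e^{-1/2}+o_p(1)\}n_*$ subjects below that point. The $H_i$ are centered and independent given $\G$. By the Markov and Chebyshev inequalities, the following event has probability tending to one as first $n$ and then $b$ tends to infinity:
\[
\sum_{i\in\mathcal E}w_i\ge\frac{n_*}2,\qquad\sum_{i\notin\mathcal E}w_i^2\le\frac{n_*^2}{b^{1/2}},\qquad\Big|\sum_{i\notin\mathcal E}w_iH_i\Big|\le\frac{n_*}{b^{1/4}}.
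\]

With probability $e^{-(M+1)\tau}$, none of the $M+1$ lowest donors has an event. Then $\wh H_i=\wh H_{i'}$ for every $i\in\mathcal E$. Suppose that both events hold and that $\max_i|\wh H_i-H_i|\le1$. Then
\[
\Big|\sum_iw_iH_i\Big|\ge n_*(\tau/4-b^{-1/4}),\qquad\wh V\le C(n_*^2b^{-1/2}+n),
\]
where $C$ depends only on $\tau$. Equation (\ref{eq:lin}) holds without (A) or (B). It shows that $|\wh\beta-\beta_0|>x\wh\sigma$ on this event for all large $b$, apart from a set whose probability vanishes as $n\to\infty$. \qed

\section{Proof for Theorem 3}

By (\ref{eq:se}) and Lemma \ref{l2}(a), it suffices to find the order of $\rho$ along local sequences. Outside a set of $X$ of probability at most $n^{-2}$, $p(S)$ and $p_\theta(\omega\mid X)$ are within a factor of two of each other. Also $p_*\ge1/n$. In the integrable case this gives $1\le E\phi_\omega(S)\le C$.

In the polynomial case it shows that the assumed tail bounds hold for $p(S)$ when $t\ge1/n$, with new constants. The slope is nonzero, so $M=nE\{p(S);p(S)\le p_*\}$. Put $t_n=(M/n)^{1/\gamma}$. The upper tail bound gives $M\le Cnp_*^\gamma$, so $p_*\ge ct_n$ in both arms.

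In the arm with both tail bounds, choose a small constant $\varepsilon$ such that $P\{\varepsilon t<p(S)\le t\}\ge ct^{\gamma-1}$ for small $t\ge t_n$. Then $E\{p(S);p(S)\le t\}\ge ct^\gamma$, so $p_*\le Ct_n$. Finally,
\[
E\phi_\omega(S)=1+\int_1^{1/p_*}P\{p(S)<1/y\}\,\de y.
\]
Thus $\rho^2/n$ is of exact order $t_n^{\gamma-2}$ when $\gamma<2$, and of exact order $\log n$ when $\gamma=2$. These give the stated rates. The last assertion follows from Theorem \ref{t1}. \qed

\section{Proof for Theorem 4 and Corollary 1}

Because $X$ has exponential tails, (B) holds on a neighborhood of $(a,0)$. Theorem \ref{t1} therefore shows that $((\wh\beta-\beta_0)/\wh\sigma,\wh u)\to(Z,U_h)$. We next prove that $n\wh\sigma^2=V(\wh u)+o_p(1)$. By (\ref{eq:se}) and Lemma \ref{l2}(a), it suffices to show that $\rho^2\varsigma^2/n\to A^2V(u)$ for each fixed $u$. By contiguity, we may do this under the constant score $p_1$.

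We use the calculation of Abadie and Imbens (2006) for scalar matching. A donor serves exactly the recipients between its midpoints with the $M$th donor on its left and the $M$th donor on its right. Around a Lebesgue point where the density of $S$ is positive, the rescaled donors and recipients converge to independent homogeneous Poisson processes. For a donor in arm $\omega$ at such a point, $k_i$ therefore converges to a Poisson variable with random mean $(1-p_\omega)\Gamma/(2p_\omega)$, where $\Gamma$ has the standard gamma law with shape $2M$. The limits at two distinct points are independent. Given all the $S_i$, $k_i$ is dominated by a sum of $2M$ geometric variables, so all its conditional moments are bounded.

Computing first and second moments now shows that, for square-integrable $g(S)$,
\[
\frac1n\sum_{W_i=\omega}w_ig(S_i)\to Eg(S),\qquad
\frac1n\sum_{W_i=\omega}w_i^2g(S_i)\to\Big(\frac{2M+1}{2Mp_\omega}-\frac{p_\omega}{2M}\Big)Eg(S)
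\]
in probability. Apply the first limit to $C_\omega$ and the second to $\sigma_\omega^2$. Since $r_i=W_i-p_1+O(n^{-1/2}|S_i|)$ and $\I=p_0p_1E(\wt X\wt X^\T)$, we obtain $\rho^2\varsigma^2/n\to A^2V(u)$.

The function $V$ is continuous. To see this, let $(gf)_u$ denote the integral of $gf$ over the hyperplanes $u^\T x=s$, as a function of $s$. Rotations act continuously on $L^1(\R^d)$, so $(gf)_u$ is continuous in $u$ as an element of $L^1(\R)$. For bounded $g_1$ and $g_2$,
\[
E\big[E\{g_1(X)\mid S\}E\{g_2(X)\mid S\}\big]=\int\frac{(g_1f)_u(g_2f)_u}{f_u}\,\de s.
\]
This is continuous in $u$, because $xy/z$ is Lipschitz on the cone $|x|,|y|\le Cz$. Truncation extends the conclusion to square-integrable $g_1$ and $g_2$, and $V$ is a polynomial in finitely many such quantities.

The continuous mapping theorem now gives the joint limit. Its first coordinate has kurtosis $3E\{V(U_h)^2\}/[E\{V(U_h)\}]^2$, which equals three only if $V(U_h)$ is degenerate. Since $U_h$ has full support and $V$ is continuous, that happens exactly when $V$ is constant. This proves Theorem \ref{t4}.

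For Corollary \ref{cor}, the identity $n(\wh\beta-\beta_0)=\sum_iw_iH_i$ is exact. Decomposition (\ref{eq:dec}) shows that the weighted mean of each arm is consistent, so $\max_i|\wh H_i-H_i|=o_p(1)$. These two facts replace Step 3 in the proof of Theorem \ref{t1}. The remaining arguments use only that $H(\omega)$ is bounded and centered, that $\mu_\omega$ and $\sigma_\omega^2$ are regular, and Assumption \ref{a4}(ii). \qed

\end{document}
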